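\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}
\newcommand{\tL}{\theta^{L}}
\newcommand{\qLF}{q^{\mathrm{LF}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\co}{\mathbf{co}}

\title{\bf When Does Topping Up Matter?\\ Short Proofs of Two Theorems of Kang and Watt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{KW26} compare in-kind programs that let recipients buy extra units privately (topping up) with programs that forbid it. Their two main theorems say when a planner should intervene under each regime and when the two regimes have the same optimal mechanism. This paper gives short, self-contained proofs of both under the original assumptions. These include smooth and strictly concave utility for the good, interior market demand, no cash transfers, and continuous but possibly nonmonotone welfare weights. The first theorem rests on one smooth perturbation of the utility curve. For the second, the key step is to mix the optimum with a mechanism that may violate participation and to send the consumers who would lose back to the market. This step replaces both the infinite-dimensional multiplier theorem and the comparison of ironed functions in the original proof.
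\\[2ex]
{\em JEL classification}: D47, D82, H21, H42\\[1ex]
{\em Keywords}: topping up, in-kind transfers, type-dependent participation, ironing
\end{abstract}

\section{Introduction}

A family that receives a food benefit can spend its own money on more food. A family that receives a public apartment cannot rent an extra room and attach it. The first program allows \emph{topping up} and the second does not. The difference matters for targeting, because a small subsidized bundle deters high-demand consumers only if they are unable to supplement it.

\citet{KW26}, henceforth KW, study this difference in a mechanism-design model. Consumers with private demand types $\theta$ can buy a good at marginal cost. A planner, who cannot hand out cash, offers a competing nonlinear price schedule. She values a dollar at $\omega(\theta)$ in the hands of type $\theta$ and at $\alpha$ in her own budget. Utility for the good is smooth and strictly concave, market demand is interior, and $\omega$ is continuous. KW's two main results answer two questions: when should the planner intervene, and when does topping up change what she does? This paper gives simpler proofs of both results, with no added assumptions.

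The first result concerns the extensive margin. Intervention is strictly beneficial exactly when
\[
\max_{\hat\theta}\E[\omega(\theta)\mid\theta\ge\hat\theta]>\alpha\quad\text{with topping up},\qquad
\max_{\hat\theta}\omega(\hat\theta)>\alpha\quad\text{without it}.
\]
KW show that these conditions suffice by constructing a flat subsidy for each regime. The subsidy makes nearby types pool, so they must estimate the lengths of the pooling intervals. I instead add a small smooth function to the laissez-faire utility curve. No types pool, the deadweight loss is of second order, and one calculation covers both regimes.

The second result concerns the intensive margin. Let $\tL$ be the lowest type whose upper-tail average weight is at least $\alpha$, or the top type if there is none. The regimes have the same optimum exactly when $\omega\le\alpha$ below $\tL$ and an ironed virtual valuation is at least $\theta$ above $\tL$. Necessity is the hard direction. KW apply a Lagrange multiplier theorem in a function space \citep{Luenberger69} in two separate cases. They use complementary slackness to identify the optimum with an ironed allocation above an endogenous cutoff. They then transfer the conclusion from that cutoff to $\tL$ with the min-max formula for ironing \citep{Barlow72}.

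I replace these steps with one elementary inequality. A mechanism that violates participation can be repaired by letting consumers opt out. The private market is efficient, so the repair never adds deadweight loss. The optimum can therefore be compared directly with mechanisms that ignore participation. One such comparison, with a uniform price increase, shows that types below $\tL$ are left to the market. A second, with the ironed allocation itself, identifies the optimum above $\tL$. Ironing enters only through its basic optimality property on the single interval above $\tL$, and I include the proof of that property.

KW's solution for increasing welfare weights follows as a corollary. I do not revisit their explicit solution for decreasing weights (their Theorem~4) or their comparative statics.

\subsection{Related Literature}

The theorems belong to a literature on screening through in-kind transfers \citep{NZ82}, on topping up in public provision \citep{BC98}, and on market design with welfare weights \citep{DKA21}. The closest work is KW, which contains the only earlier proof of the second theorem that I know. The no-topping-up half of the first theorem also appears in \citet{KW24}, with a sketch of the flat-subsidy argument and an alternative derivation for monotone weights.

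Several parts of my argument are KW's. The welfare decomposition \eqref{eq:W} and the ``only if'' half of Theorem~\ref{thm:scope} come from their proof. The sufficiency half of Theorem~\ref{thm:same} is their argument with its two cases merged. They also consider the initial interval on which the optimum agrees with laissez-faire, show by a local improvement that $\omega\le\alpha$ there, and show with multipliers that it reaches $\tL$. My contribution is the use of Lemmas~\ref{lem:smooth} and~\ref{lem:optout} to shorten the ``if'' half of Theorem~\ref{thm:scope} and the necessity half of Theorem~\ref{thm:same}.

The methods also have precedents. Treating the convex utility curve as the choice variable follows \citet{RC98}. \citet{AU25} use this formulation for linear problems with type-dependent outside options. Evaluating small reforms of a nonlinear schedule by upper-tail average weights is familiar from \citet{Saez01}. Raising all prices slightly and letting some consumers leave is the exclusion argument of \citet{Armstrong96}, and Lemma~\ref{lem:optout} extends that idea to arbitrary directions. The multiplier approach to type-dependent participation, which I avoid, is developed by \citet{Jullien00}. Finally, Lemma~\ref{lem:iron} is the standard ironing argument of \citet{Myerson81} and \citet{Toikka11}.

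\subsection{Organization}

Section~\ref{sec:framework} recalls the model. Section~\ref{sec:main} states the two theorems and explains why they hold, and Section~\ref{sec:conclusion} offers closing comments. Appendix~\ref{app:proofs} contains the complete proofs, which invoke no result from KW.

\section{Framework}\label{sec:framework}

The model and all of its assumptions are those of KW.

\subsection{Setup}

A unit mass of consumers have private types $\theta\in\Theta=[\lo,\hi]$, where $0<\lo<\hi$. Types have a distribution $F$ with a continuous, positive density $f$. Buying $q\in[0,A]$ units for a payment $t$ gives type $\theta$ the utility $\theta v(q)-t$. The function $v:[0,A]\to\R_+$ is strictly increasing and twice continuously differentiable, with $v''<0$. The good costs $c>0$ per unit to produce, and a private market sells it at that price.

\paragraph{Laissez-faire benchmark.}
For $y\in\R$, let $D(c,y)$ be the unique maximizer of $yv(q)-cq$ on $[0,A]$. It is continuous and nondecreasing in $y$. Market consumption and utility are
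\[
\qLF(\theta)=D(c,\theta),\qquad U(\theta)=\theta v(\qLF(\theta))-c\qLF(\theta).
\]
Market demand is assumed to be interior: $0<\qLF(\theta)<A$ for every $\theta\in\Theta$.

\subsection{The Planner's Problem}

A mechanism assigns each type a total quantity $q(\theta)\in[0,A]$ and a total payment $t(\theta)$. It is feasible \emph{without topping up} if, for all $\theta,\theta'\in\Theta$,
\begin{align}
\theta v(q(\theta))-t(\theta)&\ge\theta v(q(\theta'))-t(\theta'),\tag{IC}\label{eq:IC}\\
t(\theta)&\ge0,\tag{LS}\label{eq:LS}\\
\theta v(q(\theta))-t(\theta)&\ge U(\theta).\tag{IR}\label{eq:IR}
\end{align}
These constraints impose truthful reporting, no lump-sum transfers, and participation. The mechanism is feasible \emph{with topping up} if it also leaves nobody wishing to buy more at price $c$:
\begin{equation}
q(\theta)\ge\qLF(\theta)\qquad\text{for all }\theta\in\Theta.\tag{TU}\label{eq:TU}
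\end{equation}
Given a continuous weight function $\omega:\Theta\to\R_+$ and a weight $\alpha>0$ on profit, the planner maximizes
\[
\int_\Theta\Big(\omega(\theta)\big[\theta v(q(\theta))-t(\theta)\big]+\alpha\big[t(\theta)-cq(\theta)\big]\Big)\dd F(\theta).
\]
Mechanisms that agree almost everywhere are identified. Each regime then has a unique optimal allocation, and payments are also unique if $\E[\omega]\ne\alpha$ (Appendix~\ref{app:prelim}). If $\E[\omega]=\alpha$, I follow KW and select the optimum with the smallest payments.

\section{Comparing the Two Regimes}\label{sec:main}

Both theorems involve the net social value of giving a dollar to every type above $\theta$:
\[
G(\theta)=\int_\theta^{\hi}[\omega(s)-\alpha]\dd F(s).
\]

\subsection{When Does the Planner Intervene?}

In the first theorem, the conditional expectation at $\hat\theta=\hi$ is defined by continuity.

\begin{theorem}[KW, Theorem 1]\label{thm:scope}
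In the model of Section~\ref{sec:framework}, laissez-faire is strictly worse than the optimal mechanism if and only if
\[
\begin{cases}
\max_{\hat\theta\in\Theta}\E[\omega(\theta)\mid\theta\ge\hat\theta]>\alpha,&\text{in the regime with topping up},\\[1ex]
\max_{\hat\theta\in\Theta}\omega(\hat\theta)>\alpha,&\text{in the regime without topping up}.
\end{cases}
\]
\end{theorem}

Suppose the planner raises the utility of each type by $\eps\phi(\theta)$, where $\phi$ is smooth. Because $U''>0$, this is incentive compatible for small $\eps$. It changes welfare by $\eps\int(\omega-\alpha)\phi\dd F+O(\eps^2)$. Participation requires only $\phi\ge0$, so without topping up $\phi$ can be a narrow bump. With topping up $\phi$ must also be nondecreasing, so the bump becomes a step and the relevant weight is an upper-tail average.

\subsection{When Are the Two Optimal Mechanisms the Same?}

The second theorem needs some notation. Let
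\[
\tL=\min\{\theta\in\Theta:G(\theta)\ge0\},\qquad \mu^*=(\E[\omega]-\alpha)_+,\qquad J_0(\theta)=\theta+\frac{G(\theta)}{\alpha f(\theta)}.
\]
The cutoff $\tL$ exists because $G$ is continuous and $G(\hi)=0$. The \emph{generalized virtual valuation} $J_{\mu^*}$ is defined by letting the measure $J_{\mu^*}\dd F$ equal $J_0\dd F$ plus an atom of size $\mu^*\lo/\alpha$ at $\lo$. To iron it on $[\tL,\hi]$, put
\[
H(z)=\int_{[F^{-1}(z),\hi]}J_{\mu^*}\dd F\quad\text{for }z\in[F(\tL),1],\qquad
\bar J(\theta)=-(\co H)'(F(\theta)),
\]
where $\co H$ is the least concave majorant of $H$. Derivatives of convex and concave functions are always taken from the right, except at the upper endpoint. If $\tL=\hi$, set $\bar J(\hi)=J_0(\hi)=\hi$. In KW's notation, $\bar J=\overline{J_{\mu^*}|_{[\tL,\hi]}}$.

\begin{theorem}[KW, Theorem 2]\label{thm:same}
In the model of Section~\ref{sec:framework}, the two regimes have the same optimal mechanism if and only if both of the following hold:
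\begin{enumerate}[label={\upshape(\alph*)}]
\item $\bar J(\theta)\ge\theta$ for all $\theta\in[\tL,\hi]$;
\item $\omega(\theta)\le\alpha$ for all $\theta\in[\lo,\tL)$.
\end{enumerate}
In that case the common allocation is
\begin{equation}\label{eq:qbar}
\bar q(\theta)=\begin{cases}
D(c,\bar J(\theta)),&\text{for }\tL\le\theta\le\hi,\\
\qLF(\theta),&\text{for }\lo\le\theta<\tL.
\end{cases}
\end{equation}
\end{theorem}

For sufficiency, split welfare at $\tL$. Ironing maximizes the upper part, (b) makes laissez-faire maximize the lower part, and (a) makes the two pieces fit into a feasible mechanism.

For necessity, one would like to compare the common optimum with $\bar q$. The obstacle is that, until (a) is known, $\bar q$ may violate participation and may jump downward at $\tL$. Opting out removes both defects. Move a fraction $\eps$ of the way from the optimal utility curve toward that of $\bar q$, and let every consumer who now prefers the market leave. A departure changes the consumer's utility by $O(\eps)$. Among consumers who strictly preferred the optimum to the market, the mass who leave vanishes with $\eps$. Those above $\tL$ who were indifferent turn out to have weight $\alpha$, so transfers to them are neutral. The repair therefore costs at most $o(\eps)$, and the comparison goes through.

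When the weights rise with demand, both conditions hold automatically.

\begin{corollary}[cf.\ KW, Corollary 2 and Theorem 3]\label{cor:positive}
In the model of Section~\ref{sec:framework}, if $\omega$ is nondecreasing, then the two regimes have the same optimal mechanism, and its allocation is $\bar q$.
\end{corollary}

\section{Concluding Remarks}\label{sec:conclusion}

Both proofs rest on the efficiency of the private market. Efficiency makes the deadweight loss from a small smooth subsidy second order. It also ensures that returning a consumer to the market never adds deadweight loss. Together with basic ironing, these two facts determine when topping up matters, without solving either regime in general or constructing a multiplier for the participation constraints. When the two optima differ, describing them requires further work, which KW carry out for decreasing welfare weights.

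\appendix

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Preliminary Analysis}\label{app:prelim}

\paragraph{Utility curves.}
A \emph{utility curve} is a Lipschitz function $u:\Theta\to\R$ with $v(0)\le u'\le v(A)$ almost everywhere. Let $\Psi=v^{-1}$, which is strictly convex on $[v(0),v(A)]$ and $C^2$ in the interior.

Given a mechanism, put $u(\theta)=\theta v(q(\theta))-t(\theta)$. Then \eqref{eq:IC} reads $u(\theta)\ge u(\theta')+(\theta-\theta')v(q(\theta'))$, which says that $u$ is convex with subgradient $v\circ q$. Replacing $(q,t)$ by its right limits (its left limit at $\hi$) affects countably many types and preserves every constraint. So we may take $q=\Psi(u')$ and $t=\theta u'-u=\theta^2(u/\theta)'$. Convexity makes $t$ nondecreasing, and hence
\[
\eqref{eq:LS}\iff u(\theta)/\theta\text{ is nondecreasing}\iff t(\lo)\ge0 .
\]
Call a utility curve \emph{implementable} if it is convex and satisfies \eqref{eq:LS}. Implementability is preserved by convex combinations, pointwise maxima, and uniform limits. The laissez-faire curve $U$ is implementable, with $U'=v\circ\qLF$. Constraint \eqref{eq:IR} says that $u-U$ is nonnegative, and \eqref{eq:TU} says that $u-U$ is nondecreasing.

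\paragraph{Welfare.}
Define the deadweight loss $L(\theta,x)=U(\theta)-\theta x+c\Psi(x)$. It is nonnegative, strictly convex in $x$, and zero at $x=U'(\theta)$. Profit equals $t-cq=-(u-U)-L(\theta,u')$, so the planner's gain over laissez-faire is
\begin{equation}\label{eq:W}
W(u)=\int_\Theta\big[(\omega-\alpha)(u-U)-\alpha L(\theta,u')\big]\dd F .
\end{equation}
This formula defines a concave functional on all utility curves, implementable or not. Integration by parts gives, for every Lipschitz $\phi$ and every $s\in\Theta$,
\begin{equation}\label{eq:parts}
\int_s^{\hi}(\omega-\alpha)\phi\dd F=G(s)\phi(s)+\int_s^{\hi}G\phi'\dd\theta .
\end{equation}

\paragraph{Existence and uniqueness.}
Feasible curves satisfy $U(\lo)\le u(\lo)\le\lo v(A)$, so each feasible set is compact in the uniform norm by the Arzel\`a--Ascoli theorem. When convex functions converge, their slopes converge almost everywhere. Thus $W$ is continuous on each feasible set and attains its maximum. Strict convexity of $L$ makes the optimal slope unique. Adding a constant $k$ to $u$ changes $W$ by $k(\E[\omega]-\alpha)$. The optimum is therefore unique if $\E[\omega]\ne\alpha$. Otherwise the selected optimum is the one with $t(\lo)=0$.

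\subsection{Proof of Theorem~\ref{thm:scope}}

I state the perturbation argument on an initial interval so that it also serves Theorem~\ref{thm:same}.

\begin{lemma}[smooth subsidies]\label{lem:smooth}
Let $u$ be optimal in either regime, and suppose that $u=U$ on $[\lo,\kappa]$ for some $\kappa>\lo$. Then $G\le0$ on $[\lo,\kappa]$. In the regime without topping up, also $\omega\le\alpha$ on $[\lo,\kappa]$.
\end{lemma}

\begin{proof}
Let $\phi\ge0$ be smooth, with $\phi(\lo)=0$ and $\phi'$ compactly supported in $(\lo,\kappa)$. With topping up, require also $\phi'\ge0$. Differentiating the first-order condition $\theta v'(\qLF)=c$ gives
\[
U''=-\frac{v'(\qLF)^2}{\theta\,v''(\qLF)},
\]
which is continuous and positive on $\Theta$. Moreover, $U'$ is bounded away from $v(0)$ and $v(A)$. Hence $u+\eps\phi$ is a convex utility curve for small $\eps>0$. It leaves $t(\lo)$ unchanged, so the sign conditions on $\phi$ make it feasible.

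Slopes change only where $u'=U'$, and $U'(\theta)$ is an interior minimizer of $L(\theta,\cdot)$. Therefore
\[
0\ge W(u+\eps\phi)-W(u)=\eps\int_\Theta(\omega-\alpha)\phi\dd F+O(\eps^2).
\]
By \eqref{eq:parts}, it follows that $\int G\phi'\dd\theta=\int(\omega-\alpha)\phi\dd F\le0$. In either regime, $\phi'$ can be any smooth nonnegative bump supported in $(\lo,\kappa)$. Since $G$ is continuous, $G\le0$ on $[\lo,\kappa]$. Without topping up, $\phi$ itself can be any such bump, so likewise $\omega\le\alpha$ on $[\lo,\kappa]$.
\end{proof}

By continuity of the upper-tail average, Theorem~\ref{thm:scope} says that $U$ is optimal if and only if $G\le0$ on $\Theta$ (with topping up) or $\omega\le\alpha$ on $\Theta$ (without it). If $U$ is optimal, Lemma~\ref{lem:smooth} with $\kappa=\hi$ gives the relevant condition. Conversely, that condition implies $\int(\omega-\alpha)(u-U)\dd F\le0$ for every feasible $u$. This is immediate without topping up, and it follows from \eqref{eq:parts} with topping up. Since $L\ge0$, we obtain $W(u)\le0=W(U)$.\qed

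\subsection{Proof of Theorem~\ref{thm:same}}

Write $W=W_-+W_+$, where $W_-$ and $W_+$ are the parts of the integral \eqref{eq:W} below and above $\tL$. Whether or not (a) and (b) hold, define $\bar q$ by \eqref{eq:qbar}, and let $\bar u$ be the utility curve with
\[
\bar u'=v\circ\bar q,\qquad
\bar u(\lo)=\begin{cases}\lo\,\bar u'(\lo),&\text{if }\tL=\lo,\\ U(\lo),&\text{if }\tL>\lo.\end{cases}
\]
The curve $\bar u$ equals $U$ on $[\lo,\tL)$ and is convex on $[\tL,\hi]$, but it may have a concave kink at $\tL$. Because $\qLF(\theta)$ is interior, $D(c,y)\ge\qLF(\theta)$ holds exactly when $y\ge\theta$. Together with the one-sided continuity of $\bar J$, this gives
\begin{equation}\label{eq:a}
\text{(a)}\iff \bar u'\ge U'\text{ almost everywhere on }[\tL,\hi].
\end{equation}

\begin{lemma}[ironing]\label{lem:iron}
Every implementable $u$ satisfies $W_+(u)\le W_+(\bar u)$, with equality only if $u'=\bar u'$ almost everywhere on $[\tL,\hi]$.
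\end{lemma}

\begin{proof}
Assume $\tL<\hi$, since otherwise there is nothing to prove. If $\tL=\lo$, then $G(\tL)=\E[\omega]-\alpha=\mu^*$. If $\tL>\lo$, then $G(\tL)=0=\mu^*$. So \eqref{eq:parts} gives the first line below, with a constant $K$ that does not depend on $u$:
\begin{align*}
W_+(u)-K&=\mu^*u(\tL)+\alpha\int_{[\tL,\hi]}\big[J_0u'-c\Psi(u')\big]\dd F\\
&\le\alpha\int_{[\tL,\hi]}\big[J_{\mu^*}u'-c\Psi(u')\big]\dd F
\le\alpha\int_{[\tL,\hi]}\big[\bar Ju'-c\Psi(u')\big]\dd F .
\end{align*}
The first inequality is $\mu^*t(\lo)\ge0$, and it is an equality for $\bar u$.

For the second, note that $H$ is Lipschitz apart from a possible downward jump just after its left endpoint. Hence $\co H$ is Lipschitz, agrees with $H$ at both endpoints, and is affine on each component of the open set $\{\co H>H\}$. Integration by parts gives
\[
\int_{[\tL,\hi]}(\bar J-J_{\mu^*})u'\dd F=\int_{(\tL,\hi]}(\co H-H)(F(\theta))\dd u'(\theta)\ge0 .
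\]
This is also an equality for $\bar u$, because $\bar u'$ is constant on each interval where the last integrand is positive. Finally, $\bar u'(\theta)$ is the unique maximizer of $x\mapsto\bar J(\theta)x-c\Psi(x)$, which proves both claims.
\end{proof}

\paragraph{Sufficiency.}
Assume (a) and (b). By \eqref{eq:a}, $\bar u$ is convex across $\tL$ and satisfies \eqref{eq:TU}. The lowest type receives at least $\qLF(\lo)$ and pays either $0$ or $c\qLF(\lo)$. So \eqref{eq:LS} holds and $\bar u(\lo)\ge U(\lo)$, which with \eqref{eq:TU} gives \eqref{eq:IR}. Thus $\bar u$ is feasible in both regimes.

Every feasible $u$ has $W_-(u)\le0=W_-(\bar u)$ by (b), and $W_+(u)\le W_+(\bar u)$ by Lemma~\ref{lem:iron}. Hence $\bar u$ is optimal in both regimes. If $\E[\omega]=\alpha$, then $\tL=\lo$ and the lowest type pays zero, so $\bar u$ is the selected optimum in both.

\paragraph{Necessity.}
The next lemma compares the optimum with curves that need not satisfy \eqref{eq:IR}.

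\begin{lemma}[opting out]\label{lem:optout}
Let $u$ be optimal without topping up, and let $C=\{\theta:u(\theta)=U(\theta)\}$. Let $w$ be a utility curve such that $\max\{(1-\eps)u+\eps w,\,U\}$ is implementable for every $\eps\in(0,1)$, as is the case whenever $w$ is implementable. Then
\begin{equation}\label{eq:optout}
W(u)\ge W(w)+\int_C(\omega-\alpha)(U-w)_+\dd F .
\end{equation}
\end{lemma}

\begin{proof}
Put $u_\eps=(1-\eps)u+\eps w$. The curve $\max\{u_\eps,U\}=u_\eps+(U-u_\eps)_+$ is feasible without topping up. Almost everywhere its slope is either $u_\eps'$ or $U'$, so its deadweight loss is at most that of $u_\eps$. Optimality of $u$ and concavity of $W$ now give
\[
W(u)\ge W(\max\{u_\eps,U\})\ge(1-\eps)W(u)+\eps W(w)+\int_\Theta(\omega-\alpha)(U-u_\eps)_+\dd F .
\]
Subtract $(1-\eps)W(u)$ and divide by $\eps$. As $\eps\downarrow0$,
\[
\frac{(U-u_\eps)_+}{\eps}=\Big(U-w-\frac{1-\eps}{\eps}(u-U)\Big)_+\longrightarrow(U-w)_+\mathbf 1_C
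\]
pointwise, and the left side lies between $0$ and $(U-w)_+$. Dominated convergence yields \eqref{eq:optout}.
\end{proof}

Now let $u$ be the optimum of both regimes. Then $u-U$ is continuous, nonnegative, and nondecreasing. So $C$ is either an interval $[\lo,\kappa]$ or empty, and in the latter case we set $\kappa=\lo$.

\begin{enumerate}[label={\em(\roman*)}]
\item {\bf The cutoff satisfies $\tL\le\kappa$.} Apply Lemma~\ref{lem:optout} to the implementable curve $w=u-1$. We have $W(w)=W(u)-G(\lo)$, and the integral in \eqref{eq:optout} equals $G(\lo)-G(\kappa)$. Hence $G(\kappa)\ge0$, and so $\tL\le\kappa$.

\item {\bf Condition (b) holds, and $\omega=\alpha$ on $[\tL,\kappa)$.} Both claims are vacuous if $\kappa=\lo$. Otherwise Lemma~\ref{lem:smooth} gives $\omega\le\alpha$ on $[\lo,\kappa]$, which implies (b). It also gives $G(\kappa)\le0$. The continuous function $\omega-\alpha$ is thus nonpositive on $[\tL,\kappa]$, while its integral there is $G(\tL)-G(\kappa)\ge0$. It must vanish on $[\tL,\kappa)$.

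\item {\bf Condition (a) holds.} We check that Lemma~\ref{lem:optout} applies to $w=\bar u$. If $\tL=\lo$, then $\bar u$ is implementable. If $\tL>\lo$, then by {\em(i)} the curve $\max\{(1-\eps)u+\eps\bar u,U\}$ equals $U$ on $[\lo,\tL]$. On $[\tL,\hi]$ it is convex and at least $U$, so its slope does not fall at $\tL$. It is therefore convex, and it inherits \eqref{eq:LS} from $U$.

The integral in \eqref{eq:optout} is zero, because $\bar u=U$ on $[\lo,\tL)$ and $\omega=\alpha$ on $[\tL,\kappa)$. Hence $W(u)\ge W(\bar u)$. Both curves equal $U$ below $\tL$, so $W_+(u)\ge W_+(\bar u)$. Lemma~\ref{lem:iron} and \eqref{eq:TU} now give $\bar u'=u'\ge U'$ almost everywhere on $[\tL,\hi]$. By \eqref{eq:a}, this is (a).\qed
\end{enumerate}

\subsection{Proof of Corollary~\ref{cor:positive}}

Let $\omega$ be nondecreasing. If $\omega(\theta)>\alpha$, then $G(\theta)\ge0$ and so $\theta\ge\tL$. This proves (b).

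The upper-tail average of $\omega$ is nondecreasing, so $G\ge0$ on $[\tL,\hi]$. Let $u$ be the curve with $u(\lo)=\bar u(\lo)$ and slope $\max\{\bar u',U'\}$. It is implementable, agrees with $\bar u$ at $\tL$, and has weakly smaller deadweight loss than $\bar u$ at every type. By \eqref{eq:parts},
\[
W_+(u)-W_+(\bar u)\ge\int_{\tL}^{\hi}G\cdot(u'-\bar u')\dd\theta\ge0 .
\]
Lemma~\ref{lem:iron} gives $\bar u'=u'\ge U'$ almost everywhere on $[\tL,\hi]$. So (a) holds by \eqref{eq:a}, and Theorem~\ref{thm:same} applies.\qed

\end{document}
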